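\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newcommand{\vol}{\mathrm{Vol}}

\begin{document}
\title{Testing Higher-order Clusterability by Counting Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Higher-order clustering groups the vertices of a network by the motifs that they share. Li, Yang and Li proposed a random-walk algorithm that tests triangle-based clusterability in time $\tilde O(\sqrt n)$. This paper gives a short elementary proof that such a tester exists. First, a clusterable graph is shown to have few triangle-connected components. Then, every graph with few such components is shown to be close to a single cluster. Counting components therefore suffices, and this takes time independent of $n$. The proof of Li, Yang and Li uses a gap between the accepted and the rejected conductance, which their printed theorem omits. Our theorem needs a smaller gap, and we show that the statement with no gap is false.
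\end{abstract}

\section{Introduction}
\subsection{Motivation}\label{sec:mot}
Clustering a large network by its triangles is expensive, so it is useful to know beforehand whether good clusters exist. Li, Yang and Li~\cite{lyl} cast this as a property testing problem on graphs of maximum degree at most $d$. Their main result \cite[Theorems 4 and 5]{lyl} is a tester with running time
\begin{equation}\label{eq:old}
O\!\left(\frac{\sqrt n\,k^7d^3(\ln k)^{7/2}\ln(1/\epsilon)\ln n}{\psi_{in}^2\,\epsilon^5}\right).
\end{equation}
It is to accept graphs that have at most $k$ clusters of internal conductance $\psi_{in}$ and external conductance $\psi_{out}=O(\epsilon^4\psi_{in}^2/\log n)$, and to reject graphs that are $\epsilon$-far from clusterable.

The rejection guarantee needs a correction. As printed, the theorem uses the same $\psi_{in}$ for acceptance and rejection. \emph{In that form it is false} (Theorem~\ref{thm:lower} below). The soundness lemma behind it \cite[Appendix A.5]{lyl} claims rejection only for graphs far from having clusters of a smaller internal conductance,
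\begin{equation}\label{eq:gap}
\psi^*=O_{d,k}(\epsilon^4\psi_{in}^2/\log n),
\end{equation}
just as in the work of Czumaj, Peng and Sohler~\cite{cps}. We prove the theorem in this form, with a larger $\psi^*$ and a smaller running time.

The proof rests on one observation: the threshold \eqref{eq:gap} is much smaller than $\epsilon$. At that scale, $\epsilon dn$ new edges are enough to turn connectivity into conductance. So the tester never has to measure conductance.

\subsection{Related Work}
\textbf{Earlier work on higher-order clustering.}
Motif conductance is due to Benson et al.~\cite{bgl} and Tsourakakis et al.~\cite{tpm}. The clusters of~\cite{lyl} are modelled on the colorful expanders of Kaufman and Mass~\cite{km}. The abstract of the journal version of~\cite{lyl} also announces an $\tilde O(\sqrt n)$-time tester. Our comparisons refer to the arXiv version.\vspace{5pt}

\noindent\textbf{Earlier work on testing cluster structure.}
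The closest argument is that of~\cite{cps}, to which~\cite{lyl} defers both completeness and soundness. It combines a higher-order Cheeger inequality, two $\ell_2$ distribution testers, and a partition of far graphs into $k+1$ sparsely connected sets. Chiplunkar et al.~\cite{ckkmp} remove the logarithmic gap by estimating eigenvalues of a Gram matrix of random walks, and reuse the same partition lemma. Recent testers for related expansion properties~\cite{mel,ps} also analyze collisions of random walks. Our proof uses none of these tools.\vspace{5pt}

\noindent\textbf{Earlier work behind our proof.}
Our algorithm is the connectivity tester of Goldreich and Ron~\cite{gr}, applied to triangle-connectivity, with the weighting of Chazelle, Rubinfeld and Trevisan~\cite{crt}. Krivelevich, Reichman and Samotij~\cite{krs} showed that $\epsilon n$ random edges make a connected bounded-degree graph expand, and the idea of cutting the graph into small connected pieces appears in their work. Bounding conductance by congestion is the canonical path method~\cite{js}. In the appendix, patching with an expander follows Czumaj and Sohler~\cite{cs}, and thickening an expander into a complex is in the spirit of Liu, Mohanty and Yang~\cite{lmy}.

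\subsection{Contributions}
\begin{enumerate}
\item A self-contained proof of the testing theorem, with $\psi^*=\epsilon/(256kd^3)$ and running time $O(d^2/\epsilon^2+kd^2/\epsilon)$ (Theorems~\ref{thm:cor} and~\ref{thm:time}).
\item A proof that the gap cannot be dropped, and that within time \eqref{eq:old} the linear dependence of $\psi^*$ on $\epsilon$ is best possible (Theorem~\ref{thm:lower}).
\item An extension to the stricter distance in which the modified graph must also have maximum degree at most $d$ (Theorem~\ref{thm:deg}).
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{sec:pre} states the problem. Section~\ref{sec:ana} relates clusterability to connectivity and states the lower bound. Section~\ref{sec:alg} gives the tester and completes the main proof, and Section~\ref{sec:sum} concludes. The appendix proves the second and third contributions. The main proof does not depend on it.

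\section{Preliminary and Problem Statement}\label{sec:pre}
\subsection{Testing triangle-based clusterability}
Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,n\}$ with maximum degree at most $d$, where $2\le d<n$. A query $(v,i)$ returns the $i$th neighbor of $v$, if there is one. Throughout, $0<\epsilon\le1$ and $\psi_{in}>0$.

The \emph{$0$-faces} are the vertices and the \emph{$1$-faces} are the edges. The \emph{weight} of a face is the number of triangles containing it, and a face of weight $0$ is an \emph{outlier}. For a set $S$ of $r$-faces, $\vol(S)$ is its total weight and $\bar S$ is the set of all other $r$-faces. Note that $\vol(V)=\vol(E)\le d^2n/2$.

For disjoint vertex sets $S,S'$, let $b(S,S')$ be the total weight of the edges between them. For disjoint edge sets, let $b(S,S')$ be three times the number of triangles with an edge in each. After cancelling the normalizing factors, the conductance of \cite[Definitions 4 and 5]{lyl} is
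\[
\Psi(S,S')=\frac{b(S,S')}{\min\{\vol(S),\vol(S')\}}.
\]

\begin{definition}[\cite{lyl}]
$G$ is \emph{$(k,\psi_{in},\psi_{out})$-clusterable} if it has no outliers and $V$ has a partition into at most $k$ parts with the following property. For every part $P$ and every $r\in\{0,1\}$, the set $C$ of $r$-faces of $G[P]$ satisfies
\begin{itemize}
\item $\Psi(S,C\setminus S)\ge\psi_{in}$ whenever $\emptyset\ne S\subsetneq C$, and
\item $\Psi(C,\bar C)\le\psi_{out}$ if $C$ and $\bar C$ are nonempty.
\end{itemize}
$G$ is \emph{$\epsilon$-far} from a property if no graph obtained from it by at most $\epsilon dn$ edge insertions and deletions has the property.
\end{definition}

Outliers are excluded as in \cite[Section 3.2]{lyl}, since $\Psi$ is undefined on them. The input graph may have outliers, and Remark~\ref{rem:out} admits them in clusterable graphs too. As in \cite[Definition 7]{lyl}, no degree bound is imposed on the modified graph. Theorem~\ref{thm:deg} treats the case where one is.

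\subsection{Triangle components}
Let $\Gamma(G)$ be the graph whose nodes are the edges of $G$, two being adjacent if they lie in a common triangle. Its degrees are less than $2d$. Its components are the \emph{triangle components} of $G$.

Fix a set $S$ of $r$-faces. An edge or a triangle is \emph{full} if all its $r$-faces lie in $S$. A triangle is \emph{cut} if it has $r$-faces in both $S$ and $\bar S$. Let $q$ be the number of cut triangles. Three immediate facts let us handle $r=0$ and $r=1$ together.
\begin{itemize}
\item[(F1)] $b(S,\bar S)=(r+2)q\ge 2q$.
\item[(F2)] $\vol(S)\le 3(q+\text{the number of full triangles})$.
\item[(F3)] A path in $\Gamma(G)$ from a full edge to a non-full edge has a step whose triangle is cut.
\end{itemize}

\section{Analysis of Connectivity and Lower Bound}\label{sec:ana}
\subsection{Clusterable graphs have few components}
\begin{lemma}\label{lem:few}
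In a $(k,\psi_{in},\psi_{out})$-clusterable graph, the edges inside any one part lie in a single triangle component, and at most $\psi_{out}d^2n/4$ edges join different parts. Hence there are at most $k+\psi_{out}d^2n/4$ triangle components.
\end{lemma}
\begin{proof}
If the edges inside a part met two components, they would split into nonempty sets $S,S'$ with $b(S,S')=0$, contradicting $\psi_{in}>0$. An edge between parts has weight at least $1$ and is counted twice in $\sum_P b(P,\bar P)$. This sum is at most $\psi_{out}\vol(V)\le\psi_{out}d^2n/2$. \qed
\end{proof}

The next lemma serves only for very small inputs. Call $G$ \emph{$k$-separated} if it has no outliers and at most $k$ connected components, and the edges of each connected component form one triangle component.

\begin{lemma}\label{lem:small}
If $\psi_{out}<4/(d^2n)$, every $(k,\psi_{in},\psi_{out})$-clusterable graph is $k$-separated. Every $k$-separated graph is $(k,4/(d^2n),0)$-clusterable.
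\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:few}, as no edge joins different parts. For the second, take the connected components as parts. Every split of the $r$-faces of a part cuts a triangle, so $b\ge2$, while all volumes are at most $d^2n/2$. \qed
\end{proof}

\subsection{Graphs with few components are close to one cluster}
Fix an integer $L\ge1$. Let $a$ be the number of triangle components with at most $L$ edges, and let $z$ be the number of isolated vertices.

\begin{lemma}\label{lem:pieces}
$E$ can be partitioned into at most $a+dn/L$ \emph{pieces}, each connected in $\Gamma(G)$ and of size at most $2dL$.
\end{lemma}
\begin{proof}
Take a rooted spanning tree of each component of $\Gamma(G)$. While the tree has at least $L$ nodes, detach the subtree of a lowest node whose subtree has at least $L$ nodes. That subtree has at most $1+2d(L-1)$ nodes. What is left at the end, if anything, is one more piece. At most $|E|/L$ subtrees are detached, there are at most $a+|E|/L$ components, and $2|E|\le dn$. \qed
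\end{proof}

\begin{lemma}\label{lem:repair}
Inserting at most $1+4(a+z)+4dn/L$ edges makes $G$ into a $(1,\frac1{15d^3L},0)$-clusterable graph.
\end{lemma}
\begin{proof}
Choose one edge in each piece. Let $U$ consist of the ends of the chosen edges and the isolated vertices. Fix two vertices $x,y$, and form $G'$ by making them adjacent to each other and to every vertex of $U\setminus\{x,y\}$. This inserts at most $1+2|U|$ edges, which is within the bound.

Every edge $e$ of $G$ has a \emph{route} to $xy$ in $\Gamma(G')$. It goes inside the piece of $e$ to the chosen edge $uv$, then to $ux$, then to $xy$. (If $\{u,v\}$ meets $\{x,y\}$, then $uv$ is already equal or adjacent to $xy$, and we go there directly.) The triangle of every step contains an end of an edge in the piece of $e$. Every inserted edge is equal or adjacent to $xy$, so $\Gamma(G')$ is connected. Since $n\ge3$ and $G'$ has no isolated vertex, $G'$ has no outliers.

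Let $S$ be a nonempty proper set of $r$-faces of $G'$, with $q$ cut triangles. Exchanging $S$ and $\bar S$ if necessary, assume that $xy$ is not full. A full triangle cannot contain both $x$ and $y$, so it has an edge $e$ that avoids both. This edge is full and belongs to $G$. By (F3) applied to its route, the piece of $e$ touches a vertex of a cut triangle.

The cut triangles have at most $3q$ vertices. Each vertex touches at most $d$ pieces, and each piece has at most $2dL$ edges. An edge avoiding $x$ and $y$ lies in at most $d+1$ triangles of $G'$. So there are at most $6d^2(d+1)Lq\le9d^3Lq$ full triangles. By (F2), $\vol(S)\le30d^3Lq$, and (F1) gives $\Psi(S,\bar S)\ge1/(15d^3L)$. \qed
\end{proof}

\subsection{Lower bound of testing without a gap}
\begin{theorem}\label{thm:lower}
There are constants $d$ and $\psi_0>0$ such that the following holds for every sufficiently small constant $\epsilon>0$. Distinguishing, with probability $2/3$, $(1,\psi_0,0)$-clusterable graphs from graphs that are $\epsilon$-far from $(1,13d^3\epsilon,0)$-clusterable requires $n^{1/2+\Omega(\epsilon)}$ queries. (See Appendix~\ref{app:lower}.)
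\end{theorem}

For $k=1$ the parameter $\psi_{out}$ plays no role. If $13d^3\epsilon\le\psi_0$, a tester that uses $\psi_{in}=\psi_0$ for both acceptance and rejection solves this problem. It therefore cannot run in time~\eqref{eq:old}.

\section{Algorithm of Testing Triangle-based Clusterability}\label{sec:alg}
\subsection{Design of the component tester}
By Lemmas~\ref{lem:few} and~\ref{lem:repair}, it is enough to estimate $a+z$. A component with $s$ edges is sampled with probability proportional to $s$, so Algorithm~\ref{alg} gives it weight $1/s$.

\begin{algorithm}[ht]
\caption{Triangle component tester}\label{alg}
\KwIn{Query oracle of $G$, and $n,d,k,\epsilon$}
\KwOut{\textbf{Accept} or \textbf{Reject}}
\If{$\epsilon dn<80k$}{
 Read $G$. Return \textbf{Accept} if it is $k$-separated, and \textbf{Reject} otherwise\;}
$L\gets\lceil16/\epsilon\rceil$\;
\For{$\lceil5/\epsilon\rceil$ independent rounds}{
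 Choose $(v,i)\in V\times\{1,\dots,d\}$ uniformly\;
 If $v$ is isolated, return \textbf{Reject}\;
 \If{$v$ has an $i$th neighbor $u$}{
  Search $\Gamma(G)$ from $uv$, stopping once $L+1$ nodes are found\;
  If the component has $s\le L$ nodes, return \textbf{Reject} with probability $1/s$\;}
}
Return \textbf{Accept}\;
\end{algorithm}

\subsection{Correctness and Running Time Analysis}
\begin{theorem}[Correctness]\label{thm:cor}
Let $\psi_{in}>0$, $\psi_{out}\le\epsilon/(20kd)$ and $\psi^*\le\epsilon/(256kd^3)$. With probability at least $2/3$, Algorithm~\ref{alg} accepts every $(k,\psi_{in},\psi_{out})$-clusterable graph. With probability at least $2/3$, it rejects every graph that is $\epsilon$-far from $(k,\psi^*,0)$-clusterable.
\end{theorem}
\begin{proof}
If $\epsilon dn<80k$, then $4/(d^2n)>\epsilon/(20kd)\ge\max\{\psi_{out},\psi^*\}$, and Lemma~\ref{lem:small} gives both claims. Assume now that $\epsilon dn\ge80k$. One round rejects with probability
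\[
p=\frac zn+\frac{2a}{dn}.
\]

If $G$ is $(k,\psi_{in},\psi_{out})$-clusterable, then $z=0$, and Lemma~\ref{lem:few} gives $a\le k+\epsilon dn/80\le\epsilon dn/40$. So $p\le\epsilon/20$. There are at most $6/\epsilon$ rounds, so $G$ is rejected with probability at most $3/10$.

If $a+z\le\epsilon dn/8$, then Lemma~\ref{lem:repair} inserts at most $1+\frac34\epsilon dn\le\epsilon dn$ edges. It yields one cluster of conductance at least $1/(15d^3L)\ge\epsilon/(255d^3)\ge\psi^*$. A far graph therefore has $a+z>\epsilon dn/8$, whence $p>\epsilon/4$. It is accepted with probability at most $e^{-5/4}<1/3$. \qed
\end{proof}

\begin{theorem}[Running Time]\label{thm:time}
Algorithm~\ref{alg} runs in time $O(d^2/\epsilon^2+kd^2/\epsilon)$.
\end{theorem}
\begin{proof}
The neighbors of an edge in $\Gamma(G)$ are found in time $O(d^2)$ by comparing two adjacency lists. The rounds visit $O(1/\epsilon^2)$ edges in total. The whole graph is read only when $dn<80k/\epsilon$. \qed
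\end{proof}

These two theorems contain the result described in Section~\ref{sec:mot}. The time is within \eqref{eq:old}, with each logarithm read as at least $1$. In~\cite{lyl}, both $\psi_{out}$ and $\psi^*$ are $O(\epsilon^4\psi_{in}^2/\log n)$, and conductances never exceed $3$. So our hypotheses hold when the unspecified constants are small in terms of $d$ and $k$, as in~\cite{cps}. For any other constants they hold once $n$ is large. A graph far from $(k,\psi^*,\psi')$-clusterable, for any $\psi'\ge0$, is also far from $(k,\psi^*,0)$-clusterable. Finally, when $\psi_{in}\le\epsilon/(256kd^3)$ we may take $\psi^*=\psi_{in}$, and no gap is needed.

\begin{remark}\label{rem:out}
One may instead admit outliers in clusterable graphs and disregard sets of volume $0$. The tester then ignores all outliers, and Lemmas~\ref{lem:few} and~\ref{lem:small} apply to what remains. In Lemma~\ref{lem:repair}, outliers are left out of $a$ and $z$ and contribute nothing to $U$. The one new case is a full triangle whose edge $e$ is an outlier of $G$. This triangle contains an inserted edge, say $ux$ with $u\in e$. Then $uxy$ is cut, so the piece $\{e\}$ still touches a cut triangle and the count is unchanged.
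\end{remark}

Lemma~\ref{lem:repair} gives $x$ and $y$ large degree. In~\cite{cps} the modified graph must keep the degree bound. A component test works under that convention too, with a more careful repair.

\begin{theorem}[Keeping the Degree Bound]\label{thm:deg}
For every $d$ there is $c>0$ such that the following holds for $0<\psi\le1$ and $\eta=c\epsilon^2\psi/k$. There is a tester with running time $O_d(k/(\epsilon^2\psi))$ that, with probability at least $2/3$,
\begin{itemize}
\item accepts every $(k,\psi,\eta)$-clusterable graph, and
\item rejects every graph that is $\epsilon$-far from being a $(k,\eta,0)$-clusterable graph of maximum degree at most $d$.
\end{itemize}
(See Appendix~\ref{app:deg}.)
\end{theorem}
For fixed $d$, taking $\psi=\min\{\psi_{in},1\}$ again improves on both \eqref{eq:old} and \eqref{eq:gap}.

\section{Summary and Future Work}\label{sec:sum}
With the gap used in the proof of~\cite{lyl}, testing triangle-based clusterability reduces to counting triangle components. With no gap, it cannot be done in time $\tilde O(\sqrt n)$. In particular, the $\Omega(\sqrt n)$ lower bound stated in~\cite{lyl} does not apply to the problem with this gap. We leave open the query complexity when $\psi^*$ is much larger than $\epsilon$ and much smaller than $\psi_{in}^2$.

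\appendix
\section{Proofs}
A graph has \emph{expansion $h$} if every set $T$ of at most half its nodes has at least $h|T|$ outgoing edges. Both proofs use the following lemma.

\begin{lemma}\label{lem:core}
Let $G$ have maximum degree at most $d$ and no isolated vertex. Let $Y$ be a graph of expansion $h>0$ whose nodes are distinct edges of $G$, adjacent nodes being within distance $\ell$ in $\Gamma(G)$. Suppose that every edge of $G$ is given a path in $\Gamma(G)$ to a node of $Y$, and that no edge of $G$ lies on more than $K$ of these paths. Then $G$ is $(1,\Omega_{d,h,\ell}(1/K),0)$-clusterable.
\end{lemma}
\begin{proof}
$\Gamma(G)$ is connected and $n\ge3$, so there are no outliers. Fix a set $S$ of $r$-faces with $q$ cut triangles, and mark the at most $3q$ edges of these triangles. By (F3), if an edge of $Y$ joins a full node to a non-full one, then both nodes are within distance $\ell$ of a common marked edge. So $Y$ has $O(q)$ such edges. By expansion, one of the two types, full or non-full, has only $O(q)$ nodes in $Y$.

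The path of any edge of that type ends at one of these nodes or meets a marked edge. Hence $G$ has $O(Kq)$ edges of that type. If the type is full, then $\vol(S)=O(Kq)$ by (F2). Otherwise $\vol(\bar S)=O(Kq)$, because a triangle with a face in $\bar S$ has a non-full edge. Now apply (F1). \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the lower bound of Chiplunkar et al.~\cite[Theorem 5]{ckkmp}. Its form for simple graphs of constant degree is worked out in \cite[Section 6]{ps} and \cite[Sections 2.5 and 7]{mel}.
\begin{quote}
There are constants $D$ and $h>0$ such that, for every sufficiently small constant $\epsilon>0$, it takes $N^{1/2+\Omega(\epsilon)}$ queries to distinguish $D$-regular $N$-vertex graphs of expansion $h$ from those having a bisection with at most $\epsilon DN$ edges.
\end{quote}
Given such a graph $Y$, replace each vertex $v$ by an edge $v_0v_1$, and each edge $uv$ by the four edges $u_iv_j$. The resulting graph $G$ has $n=2N$ vertices and degree $d=2D+1$. A query to $G$ costs at most one query to $Y$.

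Suppose that $Y$ has expansion $h$. Identify $v$ with $v_0v_1$. Each edge $u_iv_j$ is adjacent in $\Gamma(G)$ to both $u_0u_1$ and $v_0v_1$. Lemma~\ref{lem:core}, with $\ell=2$ and $K=4D+1$, shows that $G$ is $(1,\psi_0,0)$-clusterable for a constant $\psi_0>0$.

Suppose instead that $Y$ has the sparse bisection. Then $G$ has a bisection $V_1,V_2$ with at most $\epsilon dn$ edges. Let $G'$ be any graph without outliers that differs from $G$ in at most $\epsilon dn$ edges, and let $Z$ be the set of ends of these edges. For $\epsilon\le1/(8d)$ we have $|Z|\le2\epsilon dn\le n/4$. Put $S=V_1\setminus Z$. In $G'$, both $S$ and $\bar S$ have volume at least $n/4$.

The vertices of $S$ keep their neighborhoods. So at most $\epsilon dn+d|Z|\le3\epsilon d^2n$ edges of $G'$ leave $S$, and each has weight at most $d$. Thus $\Psi(S,\bar S)\le12d^3\epsilon$ in $G'$. It follows that $G$ is $\epsilon$-far from $(1,13d^3\epsilon,0)$-clusterable, whether or not the degrees of $G'$ are restricted. \qed

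\subsection{Proof of Theorem~\ref{thm:deg}}\label{app:deg}
The edge $xy$ of Lemma~\ref{lem:repair} will be replaced by an expander of maximum degree $5$, built on vertices that the tester sets aside.

Choose constants depending only on $d$, in this order: a large $A$, a small $\beta$, and a much smaller $\alpha$. Below, $O(\cdot)$ depends on $d$ but not on these three constants. Put
\[
\delta=\alpha\epsilon\psi,\qquad L=\lceil A/\delta\rceil,\qquad n_0=kL/(\alpha\epsilon).
\]
Take $c$ so small that $\eta$ is at most $\alpha\epsilon$, at most $1/(d^2n_0)$, and at most the conductance $\Omega(1/L)$ obtained at the end of the proof. If $n<n_0$, read $G$ and accept exactly when it is $k$-separated. This is correct by Lemma~\ref{lem:small}. From now on $n\ge n_0$, so $\delta n\ge A$.

\paragraph{Degrees $d\le4$.}
Here the tester can always reject, because no graph is $(k,\psi,\eta)$-clusterable. To see this, consider a part $P$ with $|P|\ge4$. Both $G[P]$ and $\Gamma(G[P])$ are connected. So $P$ can be ordered so that the first two vertices are adjacent and each later vertex has two earlier neighbors. The first $m=\lfloor|P|/2\rfloor$ vertices span at least $2m-3$ edges. At most $4m-2(2m-3)=6$ edges leave them, each of weight at most $3$. Hence $\psi m\le18$. Every part therefore has at most $37/\psi$ vertices, and $n\le37k/\psi<n_0$, a contradiction. From now on $d\ge5$.

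\paragraph{The tester.}
Let $F=\{1,\dots,\lceil\delta n\rceil\}$. An edge of $G$ is \emph{good} if it lies in a triangle component of $G-F$ with more than $L$ edges, and \emph{bad} otherwise. A vertex is \emph{bad} if it is isolated or lies on a bad edge. Sample $\lceil2/(\beta\epsilon)\rceil$ vertices and reject exactly when one of them is bad. Each sample takes time $O(L)$, so the running time is as claimed.

\paragraph{Completeness.}
Let $G$ be $(k,\psi,\eta)$-clusterable. There are $O(\alpha\epsilon n)$ edges that join different parts (Lemma~\ref{lem:few}), touch $F$, or lie in a part with fewer than $2dL$ edges.

Group the other bad edges by their part $P$ and their triangle component in $G-F$. A group $S$ has $\vol(S)\le dL\le\vol(E(G[P]))/2$. So at least $\psi|S|/3$ triangles have one edge in $S$ and another in $E(G[P])\setminus S$. Each of these triangles meets $F$, since otherwise the two edges would be in the same group. A triangle is counted for at most three groups, so the groups contain $O(|F|/\psi)=O(\alpha\epsilon n)$ edges. Thus $G$ has $O(\alpha\epsilon n)$ bad vertices, and it is rejected with probability $O(\alpha/\beta)\le1/3$.

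\paragraph{Soundness.}
A graph with more than $\beta\epsilon n$ bad vertices is rejected with probability at least $1-e^{-2}$. We repair any other graph in three steps. A \emph{port} is an ordered pair $(s,t)$ of adjacent vertices with $\deg s\le d-2$ and $\deg t\le d-1$.

\emph{Step 1: making room.} Delete the bad edges, obtaining a graph $H$ in which all of $F$ is isolated. Lemma~\ref{lem:pieces} partitions $E(H)$ into at most $dn/L$ pieces. Choose a root edge in each piece. The \emph{level} of an edge is its distance in $\Gamma(H)$ from the set of roots. There are $O(n/L)$ edges of level at most $3$. Delete those of level at most $2$, and call those of level $3$ \emph{frontier edges}.

For each end $v$ of a frontier edge, group the remaining edges at $v$ by the equivalence relation generated by lying in a common remaining triangle. Give each group its own \emph{copy} of $v$. One copy is $v$ itself and the others are taken from $F$. This uses $O(n/L)=O(\delta n/A)\le\delta n/2$ vertices of $F$. All remaining triangles survive, and any two edges at the same copy are within distance $d$ in $\Gamma$.

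\emph{Step 2: finding ports.} Let $e_3=uv$ be a frontier edge, and let $e_3,e_2,e_1,e_0$ be a shortest path in $\Gamma(H)$ to a root. Name the vertices so that $e_2=uw$, and let $u',v'$ be the copies on $e_3$. All edges of the triangle spanned by $e_2$ and $e_1$ were deleted. So $u$ and $w$ each lost at least two edges.
\begin{itemize}
\item If $\deg v'<d$, then $(u',v')$ is a port. Call $\{u',v'\}$ the \emph{candidate} of $e_3$.
\item Otherwise $v'$ kept all the edges of $v$, including $vw$, which is then a frontier edge. Let $w'$ be the copy of $w$ on it. The triangle spanned by $e_1$ and $e_0$ has only levels at most $1$, so it does not contain $e_2$. It supplies a third deleted edge at $u$ or at $w$. Hence inserting $u'w'$ creates a port, in one of the two orders, and also the triangle $u'v'w'$. Call $\{u',w'\}$ the candidate of $e_3$.
\end{itemize}
Choose a maximal family of pairwise disjoint candidates and insert their missing edges. This gives $O(n/L)$ disjoint \emph{chosen ports}. The candidate of every frontier edge shares a copy with a chosen port. So every frontier edge is within distance $2d+1$ of a chosen port in $\Gamma$.

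\emph{Step 3: attaching an expander.} Let $W$ be the set of vertices that are now isolated. It contains the unused part of $F$, and each of its vertices is bad or lay on an edge of level at most $2$. So $\delta n/2\le|W|=O(\beta\epsilon n)$. Put $j=\lfloor|W|/15\rfloor$. As $A$ is large, $3j$ exceeds the number of chosen ports by at least $14$.

There is an absolute $h>0$ such that cubic graphs of expansion $h$ exist on every even number of nodes from $4$ on~\cite{bol}. Take one, $Y$, on $2j$ nodes. Subdivide each edge once, and place disjoint triangles on $W$, one for each of the $5j$ nodes.

To \emph{join} $(s,t)$ to $(s',t')$, insert $ss'$, $st'$ and $ts'$. This adds $2$ to the degrees of $s,s'$ and $1$ to those of $t,t'$. It also puts $st$ and $s't'$ within distance $2$ in $\Gamma$. A triangle $w_1w_2w_3$ offers the three pairs $(w_1,w_2)$, $(w_2,w_3)$, $(w_3,w_1)$, and joining all three raises its degrees only to $5$.

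Join the triangles along the edges of the subdivided graph, using each pair at most once. This leaves $3j$ free pairs. Join every chosen port to its own free pair. Make each of the at most $14$ unused vertices of $W$ adjacent to both ends of its own further free pair. The resulting graph $G'$ has maximum degree at most $d$ and no isolated vertex. The three steps change $O(\beta\epsilon n)\le\epsilon dn$ edges.

It remains to apply Lemma~\ref{lem:core}. Identify each node of $Y$ with one side of its triangle, so that $\ell=O(1)$. Every inserted edge and every frontier edge has a path of length $O(1)$ to a node of $Y$. Any other edge has level at least $4$. Route it inside its piece toward the root until it first reaches a frontier edge, and continue along the path of that edge. Each step before the frontier starts at level at least $4$, so its triangle survived Step~1.

An edge of $G'$ is used only by $O(1)$ paths of inserted edges, and by paths from the $O(1)$ pieces that come within distance $O(1)$ of it. Hence $K=O(L)$, and $G'$ is $(1,\Omega(1/L),0)$-clusterable. By the choice of $c$, it is $(k,\eta,0)$-clusterable. \qed

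\end{document}
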